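# 1 Conditional Harmonic Mixing with General Divergences

Claude

*Autonomous unpublished manuscript*

Conditional Harmonic Mixing (CHM) propagates class probabilities along the arcs of a directed graph, and reconciles the predictions arriving at a node by minimizing a KL divergence. Burges and Platt proved that, if every node can be reached from a label, the model has exactly one solution and iteration finds it. In this chapter we ask which smooth $f$-divergences share this guarantee. When normalization is postponed to the end, we give a necessary and sufficient condition. It admits an infinite-dimensional family, including the Hellinger and Jensen–Shannon divergences, and the original theorem is its extreme case. When posteriors are normalized at every step and three classes are allowed, we show that exactly two divergences work: KL and reverse KL. With two classes a large family works again, including the $\alpha$-divergences precisely for $\alpha\ge0$.

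## 1.1 Introduction

In CHM (Burges and Platt [2006]), each arc uses a conditional probability matrix to turn the posterior at its tail into a prediction at its head. The main result of that work, its Theorem 2, guarantees existence, uniqueness and global convergence, with no restriction on loops or on the matrices. Its proof uses the fact that the KL update is an arithmetic mean, so that the equations are linear.

We extend the theorem to nonlinear updates and find the limits of the extension. A node may minimize an $f$-divergence over all nonnegative vectors, with a single normalization after convergence. We call this the *free rule*. Alternatively it may minimize over stochastic vectors, which we call the *normalized rule*. For KL, both rules are CHM. The table shows where the guarantee holds for some familiar divergences.

| Divergence | Free rule, any numbers of classes (Theorem 1) | Normalized, three or more classes (Theorem 2) | Normalized, two classes (Theorem 3) |
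|---|---|---|---|
| KL ($\alpha=1$, the original theorem) | yes | yes | yes |
| $0<\alpha<1$, e.g. Hellinger | yes | no | yes |
| Jensen–Shannon | yes | no | yes |
| $\alpha>1$, e.g. Pearson $\chi^2$ | no | no | yes |
| Reverse KL ($\alpha=0$) | – | yes | yes |
| Jeffreys | – | no | yes |
| $\alpha<0$ | – | no | no |

A dash marks a divergence that is infinite on hard labels. For these we study only the normalized rule, with positive labels.

### 1.1.1 General Divergences: Motivation

The divergence decides how a node treats disagreement. Suppose that a fraction $w$ of its neighbours are certain of some class and the rest exclude it. The KL update gives that class mass $w$, whereas the free Hellinger update gives it $w^2$, and so discounts isolated votes. One would like to make such choices without losing the convergence theorem. However, the equations are then nonlinear, and since the arcs are directed, the nodes need not be minimizing any common objective. We will see that the theorem can really fail.

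### 1.1.2 Related Work

CHM descends from the harmonic method of Zhu et al. [2003]. Corduneanu and Jaakkola [2004] and Subramanya and Bilmes [2011] also propagate distributions using KL, and obtain convergence from a single convex objective.

The closest nonlinear result we know is that of Tudisco et al. [2020], who prove global convergence of label spreading with homogeneous mixing functions, including power means. Their iteration adds a strictly positive, smoothed label vector at every node and rescales globally. Our Theorem 1 needs only a path from a label, permits zeros in the labels and matrices, and gives a condition that is also necessary.

Vojnović [2026] studies logarithmic pooling on directed networks, including networks with frozen agents. Soklakov [2026] proves consensus for Bregman barycenters, which are linear after a change of coordinates. Neither model has conditional probability matrices on its arcs. Linear and logarithmic pooling have separate axiomatic characterizations (McConway [1981], Genest [1984]). Our Theorem 2 singles out the same two rules, among $f$-divergence updates, by the one requirement that solutions be unique.

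Several of our tools are standard. The scalar means below are the entropic means of Ben-Tal et al. [1989], and the $\alpha$-divergence updates are those of Amari [2007]. Extremal ratio arguments and Hilbert's metric come from nonlinear Perron–Frobenius theory (Lemmens and Nussbaum [2012]). In particular, convergence for reverse KL is routine, and the substance of Theorem 2 is that every remaining divergence fails. Lemma 1 is the box argument of Bertsekas and Tsitsiklis [1989]. Theorem 3 uses the familiar device of doubling variables to make a system monotone (see Smith [2008]).

## 1.2 Mixing with an $f$-Divergence

Graphs are finite. Each node has its own number of classes, and each labeled node $j$ holds a fixed stochastic vector $Q_j$. An arc $e$ from $j$ to an unlabeled node $i$ carries a column stochastic matrix $P_e$ and a weight $w_e>0$. The weights entering each unlabeled node sum to one. The *depth* of a node is the length of a shortest directed path to it from a labeled node, and the graph is *label-connected* if all depths are finite.

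A *state* $x$ assigns a nonnegative vector $x_i$ to each unlabeled node, and we put $x_j=Q_j$ at labeled nodes. The prediction on the arc $e$ is $p_e=P_ex_j$.

For unlabeled $i,j$, let $W_{ij}$ be the total weight of the arcs from $j$ to $i$. If the graph is label-connected with largest depth $K$, then every row sum of $W^K$ is less than one, so $W^k\to0$ geometrically.

We allow parallel arcs and self-arcs. A graph with neither, and with equal weights on the arcs entering each node, is *plain*. This is the setting of Burges and Platt, and our counterexamples can be transferred to it.

**Observation:** For every label-connected graph with rational weights there is a plain label-connected graph, using the same matrices and labels, to which all its solutions and Jacobi iterates lift.

To see this, split the arcs into parallel arcs of equal weight, with at most $R$ entering any node. Take copies $(i,c)$ of each node, with $c$ modulo $R+1$. If the $r$'th arc into $i$ comes from $j$, join $(j,c+r)$ to $(i,c)$. Paths lift backwards, so the new graph is label-connected. If every copy of a node holds that node's vector, then every copy receives the original predictions.

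### 1.2.1 The Update Rules

Throughout, $f$ is twice continuously differentiable on $(0,\infty)$ with $f''>0$, and is normalized by $f(1)=f'(1)=0$ and $f''(1)=1$. Define

$$D_f(p|q)=\sum_a q(a)\,f\!\left(\frac{p(a)}{q(a)}\right),\qquad \psi(t)=tf'(t)-f(t),\qquad \kappa(t)=t\psi'(t)=t^2f''(t).$$

Zero entries are handled by limits, and a term with $p(a)=q(a)=0$ is zero. The function $\psi$ is strictly increasing, with $\psi(1)=0$, $\psi'(1)=1$ and $\psi(0)=-f(0)$. It determines $f$, and $\partial D_f/\partial q(a)=-\psi(p(a)/q(a))$.

| Divergence | $\psi(t)$ | $\kappa(t)$ |
|---|---|---|
| $\alpha$-divergence, $\alpha\ne0$ | $(t^\alpha-1)/\alpha$ | $t^\alpha$ |
| Reverse KL | $\log t$ | $1$ |
| Jensen–Shannon | $2\log\frac{1+t}2$ | $2t/(1+t)$ |
| Jeffreys | $(\log t+t-1)/2$ | $(1+t)/2$ |

Both rules replace $x_i$ by the minimizer $q$ of $\sum_e w_eD_f(p_e|q)$, the sum being over arcs into $i$.

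**The free rule.** Here we assume $f(0)<\infty$ and minimize over $q\ge0$. The classes decouple, so $q(a)=m(t)$ for a function $m$ of $t=(p_e(a))_e$, and $m(0)=0$. For $t\neq0$ the derivative $-\sum_ew_e\psi(t_e/q(a))$ increases strictly with $q(a)$, to the limit $f(0)>0$. Hence the minimizer is unique. If $\psi(\infty)=\infty$, it is the positive root of

$$\sum_e w_e\,\psi(t_e/m)=0. \tag{1.1}$$

**The normalized rule.** Here states and $q$ are stochastic. Call a graph *positive* if its labels have positive entries and none of its matrices has a zero row. When $f(0)=\infty$ we allow only positive graphs and positive states. When $f(0)<\infty$ there is no restriction.

The minimizer is again unique: a class excluded by every prediction gets no mass, and the objective is strictly convex in the other classes. If the predictions are positive, then so is $q$, because the derivative $-\psi(\infty)$ at an empty class is below the derivative at any occupied class. In that case $q$ is the unique positive stochastic vector for which

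$$\sum_e w_e\,\psi\big(p_e(a)/q(a)\big)=\lambda\quad\text{for all }a \tag{1.2}$$

holds with some $\lambda$. By the implicit function theorem, $q$ and $\lambda$ are $C^1$ in the positive predictions and the weights, even where some weights vanish.

For either rule, let $T$ denote the simultaneous update of all unlabeled nodes. A *solution* is a fixed point of $T$. A *schedule* updates a subset of the nodes at each step, and each node infinitely often. Jacobi and Gauss–Seidel iterations are examples. A rule is *well behaved* on a graph if it has exactly one solution, and every schedule converges to it from every allowed initial state.

## 1.3 Learning in the Nonlinear Models

### 1.3.1 A Simple Model

We first show what can go wrong. Take the normalized Hellinger rule ($\alpha=\frac12$), for which $q\propto(\sum_e w_e\sqrt{p_e})^2$. Let two binary nodes, with first-class probabilities $\beta$ and $\beta'$, send the predictions $(\beta,1-\beta,0)$ and $(\beta',0,1-\beta')$ to a third node, with weights in the ratio $k:1$. A fourth node merges the last two classes. Its odds for the first class are

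$$\frac{(k\sqrt\beta+\sqrt{\beta'})^2}{k^2(1-\beta)+(1-\beta')}. \tag{1.3}$$

If $\beta=\beta'$, this multiplies the input odds by $(k+1)^2/(k^2+1)$. Exchanging the two classes before and after divides the odds by the same factor.

Start with a node whose odds are $o$. Use $k=1$ to produce a node with odds $o/2$. Combine these two nodes, in that order, with $k=2$. Finally use $k=4$ to multiply the odds by $17/25$. The output odds $F(o)$ satisfy

$$\lim_{o\to0}\frac{F(o)}o=\frac{17(9+4\sqrt2)}{250}<1,\qquad \lim_{o\to\infty}\frac{F(o)}o=\frac{51}{50}>1.$$

Thus some probability is mapped strictly downwards, and some larger one strictly upwards. This remains true if a label is attached to the output node with small weight. A continuous map of $[0,1]$ into itself with this property has at least three fixed points. Identifying the output node with the input node therefore gives a label-connected graph with at least three solutions. The next theorem shows that the free Hellinger rule has only one.

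### 1.3.2 A General Convergence Proof

**Lemma 1:** (a) Let $T$ be continuous and order preserving, and map a box $[\ell,u]$ into itself. Then $T^k\ell$ and $T^ku$ converge to the least and the greatest fixed point in the box. If these coincide, every schedule started in the box converges to that point.

(b) Suppose that $d((Tx)_i,(Tx')_i)\le\sum_jW_{ij}\,d(x_j,x'_j)$ on a label-connected graph, where $d$ is a complete metric at each node. Then $T$ has a unique fixed point $x^*$, and every schedule converges to it in $d$. The vector $E^{(k)}$ of Jacobi errors $d(x_i^{(k)},x^*_i)$ satisfies $E^{(k)}\le W^kE^{(0)}$.

**Proof:** In (a) the two sequences are monotone and enclose every fixed point in the box, and their limits are fixed by continuity. Put $B_k=[T^k\ell,T^ku]$. In (b), $T^K$ is a contraction in the maximum of the node metrics, and the error bound follows by induction. Put $B_k=\{x:d(x_i,x_i^*)\le c\,(W^k\mathbf 1)_i\ \forall i\}$, with $c$ large enough that $B_0$ contains the initial state.

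In both cases the $B_k$ are nested product sets that shrink to the fixed point, and $T(B_k)\subseteq B_{k+1}$. A schedule that has entered $B_k$ stays there, and enters $B_{k+1}$ once every node has been updated again. ■

**Theorem 1:** Let $f(0)<\infty$. The free rule is well behaved on every label-connected graph if and only if

$$\psi(\infty)=\infty\qquad\text{and}\qquad\psi(t)\le t-1\ \text{ for all }t>0. \tag{1.4}$$

Under (1.4), the solution is entrywise at most the CHM solution and has the same support, so it can be normalized to a posterior at every node. If (1.4) fails, some plain label-connected graph with two classes has several solutions or none.

Following Burges and Platt, we set out the longer proofs in the structured form of Lamport [1995].

**Proof:** Steps 1 to 5 assume (1.4) and a label-connected graph.

1. **The mean $m$ is continuous, homogeneous of degree one, strictly increasing in each argument, and at most $\sum_ew_et_e$.**

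   1.1 Homogeneity and strict monotonicity follow from (1.1), as does continuity at $t\ne0$.

   1.2 For $t\neq0$ we have $0=\sum_ew_e\psi(t_e/m)\le\sum_ew_e(t_e/m-1)$. This gives the bound, and hence continuity at $0$.

2. **Write the linear CHM update as $x\mapsto Nx+b$. It has a unique fixed point $y$, each $y_i$ is stochastic, and every solution $x$ of the free rule satisfies $x\le y$.**

   2.1 Since $\|(Nx)_i\|_1\le\sum_jW_{ij}\|x_j\|_1$, we have $N^k\to0$ geometrically and $y=\sum_{k\ge0}N^kb$. The vector $s$ of masses $\|y_i\|_1$ satisfies $s-\mathbf 1=W(s-\mathbf 1)$, so $s=\mathbf 1$.

   2.2 By step 1, $Tx\le Nx+b$. A solution therefore satisfies $x\le N^kx+\sum_{r<k}N^rb$ for all $k$. Let $k\to\infty$.

3. **There is a least solution $x^-$, and every solution has the support $S$ of $y$.**

   3.1 The iterates $T^k0$ increase and are bounded by $y$. Their limit $x^-$ is a solution that lies below all others.

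   3.2 The vectors $Tx$ and $Nx+b$ have the same support, which depends only on the support of $x$. So the support $S_k$ of $T^k0$ is that of $\sum_{r<k}N^rb$, and $\bigcup_kS_k=S$. Now use $T^k0\le x\le y$.

4. **Every solution $x$ equals $x^-$.**

   4.1 Suppose that $\Lambda=\max_S x_i(a)/x^-_i(a)>1$. Choose $(i,a)\in S_k$ attaining the maximum, with $k$ as small as possible.

   4.2 Some arc $e$ from a node $j$ into $i$ has $P_e(a,a')>0$, where either $(j,a')\in S_{k-1}$, or $j$ is labeled and $Q_j(a')>0$. In both cases $x_j(a')<\Lambda x^-_j(a')$.

   4.3 We also have $x\le\Lambda x^-$ in every coordinate, including the labeled ones. Step 1 gives $x_i(a)<\Lambda x_i^-(a)$, a contradiction.

5. **Every schedule converges.** Let $u=y+c(I-N)^{-1}\mathbf 1$ with $c>0$. Then $u\ge c\mathbf 1$ and $Tu\le Nu+b=u-c\mathbf 1$. For large $c$ the box $[0,u]$ contains the initial state, and Lemma 1(a) applies.

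6. **If $\psi(\infty)<\infty$, uniqueness fails.** Choose a rational $\epsilon\in(0,1)$ with $(1-\epsilon)\psi(0)+\epsilon\psi(\infty)<0$. Give one node a self-arc of weight $1-\epsilon$ and an arc of weight $\epsilon$ from the label $(\frac12,\frac12)$, both with unit matrices. Then $m(0,\frac12)=0$ and $m(\frac12,\frac12)=\frac12$, so $(\frac12,0)$ and $(0,\frac12)$ are both solutions. Apply the Observation.

7. **If $\psi(\infty)=\infty$ and $\psi(\tau)>\tau-1$ for some $\tau>0$, existence fails.**

   7.1 Let $r=(\eta,1-\eta)$ and $r'=(\tau\eta,1-\tau\eta)$. Then
   $$c:=\sum_ar(a)\,\psi\big(r'(a)/r(a)\big)=\eta\,(\psi(\tau)-\tau+1)+o(\eta).$$
   Fix a small $\eta>0$ for which $c>0$.

   7.2 With weights $1-\epsilon$ and $\epsilon$, differentiating (1.1) gives $\sum_am(r(a),r'(a))=1+c\epsilon+o(\epsilon)$. Fix a rational $\epsilon$ for which this exceeds one. Since $\psi(0)$ is finite, we still have $Z:=\sum_am(r(a),r'(a),0)>1$ when a third input is given a sufficiently small rational weight.

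   7.3 Give one node three arcs with these weights: a self-arc whose columns both equal $r$, a self-arc whose columns both equal $r'$, and an arc from a label. Monotonicity and homogeneity of $m$ use only $\psi(\infty)=\infty$, and they give $\|Tx\|_1\ge Z\|x\|_1$. Since $T0\ne0$, the iterates $T^k0$ are unbounded, here and on the plain graph of the Observation. Any solution would bound them. ■

We draw attention to three points.

1. KL is the case of equality in (1.4), and gives Theorem 2 of Burges and Platt. There $T$ is affine, so convergence extends to initial vectors of any sign.

2. The theorem keeps the full generality of the original: loops, hard labels, and matrices that are rectangular, inconsistent or contain zeros.

3. For $0<\alpha\le1$ the Jacobi errors satisfy $E^{(k)}\le W^kE^{(0)}$ in the metric $d(p,p')=\|p^\alpha-p'^\alpha\|_{1/\alpha}$, just as for scalar harmonic averaging. Indeed, $|t^\alpha-1|^{1/\alpha}$ has the nondecreasing derivative $\operatorname{sgn}(t-1)|1-t^{-\alpha}|^{1/\alpha-1}$ for $t\neq1$. So $|s^\alpha-t^\alpha|^{1/\alpha}$ is convex and homogeneous, hence subadditive, and column stochastic matrices do not increase $d$. Since $m(t)^\alpha=\sum_ew_et_e^\alpha$, Minkowski's inequality gives the hypothesis of Lemma 1(b).

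## 1.4 Normalizing at Every Step

### 1.4.1 Constructing Graphs with Several Solutions

We now develop the example of Section 1.3.1 into a general method. A *circuit* is an acyclic positive graph with a binary input node, which acts as a label of variable value, and a binary unlabeled output node. Write the probability of the first class as $\sigma(z)=1/(1+e^{-z})$. Under the normalized rule a circuit then computes a $C^1$ map of the log odds $z\in\mathbb R$.

For $C\in\{2,3\}$, let $\mathcal F_C$ be the closure, under locally uniform convergence, of the maps computed by circuits with at most $C$ classes per node. It contains $z$ and $-z$ and is closed under composition. If $F_1,F_2\in\mathcal F_C$ and $G$ is computed by such a circuit with two inputs, then $G(F_1,F_2)\in\mathcal F_C$.

The following two-input circuit is central. Let $r,r'$ be positive stochastic vectors on $C-1$ classes, and put $\tau(a)=r'(a)/r(a)$, $\beta=\sigma(z)$ and $\beta'=\sigma(z')$. A node receives

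$$p=(\beta,(1-\beta)r)\ \text{ with weight }1-\epsilon,\qquad p'=(\beta',(1-\beta')r')\ \text{ with weight }\epsilon,$$

and the output node merges all its classes but the first. Differentiating (1.2) at $\epsilon=0$, where $q=p$, gives $\partial_\epsilon\log q(a)=\psi(p'(a)/p(a))-\partial_\epsilon\lambda$. The output is therefore, locally uniformly in $(z,z')$,

$$G_\epsilon(z,z')=z+\epsilon H(z,z')+o(\epsilon),\qquad H=\psi\!\left(\frac{\beta'}\beta\right)-\sum_ar(a)\,\psi\!\left(\tau(a)\frac{1-\beta'}{1-\beta}\right). \tag{1.5}$$

A *$C$-counterexample* is a plain label-connected graph with at most $C$ classes per node, with all matrix and label entries positive, and with at least three solutions.

**Lemma 2:** Suppose that there is no $C$-counterexample. Suppose also that $\mathcal F_C$ contains maps $F_n(z)=z+\epsilon_n(c+o(1))$, locally uniformly in $z$, where $c\neq0$ and $0<\epsilon_n\to0$. Then $\mathcal F_C$ contains all translations, and $F(z)-z$ is nonincreasing for every $F\in\mathcal F_C$. Moreover, for all $r,r'$ and all $\beta,\beta'\in(0,1)$,

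$$(\beta-\beta')\left[\kappa\!\left(\frac{\beta'}\beta\right)-\sum_ar(a)\,\kappa\!\left(\tau(a)\frac{1-\beta'}{1-\beta}\right)\right]\le0. \tag{1.6}$$

**Proof:**

1. **All translations lie in $\mathcal F_C$.** Fix $t>0$ and iterate $F_n$ a total of $\lfloor t/\epsilon_n\rfloor$ times, starting in a compact interval. For large $n$ the orbit stays within $t(|c|+1)$ of that interval, so the result converges uniformly to $z+ct$. Conjugating by $z\mapsto-z$ gives $z-ct$.

2. **$F(z)-z$ is nonincreasing.**

   2.1 Otherwise, after composing with a translation, we have $F(z_1)<z_1$ and $F(z_2)>z_2$ for some $z_1<z_2$. Some actual circuit satisfies the same strict inequalities.

   2.2 By continuity they survive a small perturbation that makes all matrix entries positive, attaches a positive label to the output node, and makes all weights rational.

   2.3 The predictions at the output node now lie in a compact set of positive vectors, so the perturbed map is bounded. It therefore has a fixed point in each of $(-\infty,z_1)$, $(z_1,z_2)$ and $(z_2,\infty)$.

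   2.4 Identify the input node with the output node. Each fixed point gives a solution. The graph is label-connected, since every node was reachable from a label or from the input, and the output has a labeled neighbour. The Observation now gives a $C$-counterexample.

3. **Inequality (1.6) holds.** By steps 1 and 2, $G_\epsilon(z,z+d)-z$ is nonincreasing in $z$ for each $d$. Hence so is $H(z,z+d)$. Along this line, $\log(\beta'/\beta)$ and $\log((1-\beta')/(1-\beta))$ both have derivative $\beta-\beta'$. So the derivative of $H$ is the left side of (1.6). ■

### 1.4.2 Three or More Classes

**Theorem 2:** For KL and reverse KL, the normalized rule is well behaved on every allowed label-connected graph, whatever the numbers of classes. Every other $f$ has a 3-counterexample.

**Proof:**

1. **KL and reverse KL are well behaved.**

   1.1 For KL the two rules agree on stochastic states, and Theorem 1 applies.

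   1.2 For reverse KL, (1.2) gives $\log q=\sum_ew_e\log p_e+\text{const}$. Hilbert's metric
   $$d(p,p')=\max_a\log\frac{p(a)}{p'(a)}-\min_a\log\frac{p(a)}{p'(a)}$$
   is complete on the positive stochastic vectors. The matrices do not increase it, because they preserve inequalities $c_1p'\le p\le c_2p'$. Since $d$ is a seminorm of $\log p-\log p'$ that vanishes on constants, Lemma 1(b) applies.

2. **Assume: $f$ is not KL and has no 3-counterexample.** We show that $f$ is reverse KL.

3. **A function $g$ with $\sum_ar(a)g(\tau(a))=g(1)$ for all $r,r'$ on two classes is affine.** Any pair $0<\tau(1)<1<\tau(2)$ occurs, by choosing $r$ so that $\sum_ar(a)\tau(a)=1$. The identity then says that $(g(t)-g(1))/(t-1)$ takes the same value at $\tau(1)$ and at $\tau(2)$. So this quotient is constant.

4. **Lemma 2 applies.** Since $f$ is not KL, $\psi$ is not affine. By step 3, some $r,r'$ have $c=-\sum_ar(a)\psi(\tau(a))\ne0$. By (1.5), $G_\epsilon(z,z)=z+\epsilon c+o(\epsilon)$.

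5. **$\psi(t)=A\log t+B(t-1)$, with $A>0$, $B\ge0$ and $A+B=1$.** Let $\beta'\to\beta$ from each side in (1.6). This gives $\sum_ar(a)\kappa(\tau(a))=\kappa(1)$, so $\kappa(t)=A+Bt$ by step 3. Since $\kappa>0$ and $\kappa(1)=1$, we have $A,B\ge0$ and $A+B=1$. Integrate $\psi'=\kappa/t$, and note that $A=0$ would give KL.

6. **$B=0$.** Suppose that $B>0$. We construct $F\in\mathcal F_3$ with $F'(0)>1$, contradicting Lemma 2.

   6.1 Put $\beta_\pm=\sigma(\pm z-\log3)$, and take $\eta,\delta,\zeta\in(0,1)$. A three-class node receives
   $$\big(\beta_+,\ \eta(1-\beta_+),\ (1-\eta)(1-\beta_+)\big)\quad\text{and}\quad\big(\eta(1-\beta_-),\ \beta_-,\ (1-\eta)(1-\beta_-)\big),$$
   each with weight $(1-\delta)/2$. It also receives the label $(\frac{1-\zeta}2,\frac{1-\zeta}2,\zeta)$ with weight $\delta$. If $q$ is its posterior, the output node gives its first class the probability $q(1)+q(3)/2$. The resulting map $F$ is $C^1$, and it lies in $\mathcal F_3$ because translations do.

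   6.2 Replacing $z$ by $-z$ exchanges $q(1)$ and $q(2)$ and leaves $\lambda$ unchanged. So at $z=0$ we have $q=(s,s,1-2s)$, $\partial_zq=(sv,-sv,0)$ and $\partial_z\lambda=0$, for some $s$ and $v$. Hence $F'(0)=4sv$.

   6.3 At $z=0$ we have $\beta_\pm=\frac14$, $\partial_z\log\beta_+=\frac34$ and $\partial_z\log(1-\beta_-)=\frac14$. Differentiating (1.2) for the first class gives
   $$v=\frac{\frac34\kappa(\frac1{4s})+\frac14\kappa(\frac{3\eta}{4s})}{\kappa(\frac1{4s})+\kappa(\frac{3\eta}{4s})+\frac{2\delta}{1-\delta}\kappa(\frac{1-\zeta}{2s})}.$$

   6.4 For fixed $\eta$ and $\delta$, we have $s\to\frac12$ as $\zeta\to0$. Otherwise $q(3)$ stays bounded away from zero along a subsequence. Since $A>0$, we have $\psi(0)=-\infty$, and the equation for the third class then forces $\lambda\to-\infty$. But the equation for the first class bounds $\lambda$ below, because $q(1)\le1$ and the predictions for that class stay bounded away from zero.

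   6.5 Let $\zeta\to0$, and then let $\eta,\delta\to0$. We obtain
   $$F'(0)\longrightarrow\frac{8A+3B}{8A+2B}>1.$$
   So $F'(0)>1$ for suitable positive $\eta,\delta,\zeta$. ■

The counterexample can be given any fixed number $M\ge3$ of classes at every node. Split a class in fixed proportions in the labels and incoming matrices, and duplicate its column in the outgoing matrices. The ratios in (1.2) are unchanged, so the solutions persist.

### 1.4.3 Two Classes

Three classes cannot be replaced by two in Theorem 2. In the binary case the guarantee extends to many divergences, with a stochastic vector at every node and every step.

**Theorem 3:** Suppose that

$$\kappa(t')\le1\le\kappa(t)\qquad\text{whenever }0<t'<1<t. \tag{1.7}$$

Then the normalized rule is well behaved on every allowed label-connected graph with two classes per node. Conversely, if $f(0)=\infty$ and (1.7) fails, there is a 2-counterexample.

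**Proof:** Steps 1 to 7 assume (1.7). This gives $\psi(t)\ge\log t$ for $t\ge1$, so $\psi(\infty)=\infty$. In this proof $p_e$ and $q$ denote probabilities of a single class.

1. **The update $q=\mu(p)$ is continuous and strictly increasing in each $p_e$. It satisfies $\mu(t,\dots,t)=t$ and $\mu(1-p)=1-\mu(p)$.**

   1.1 Put $h(q,t)=\psi(t/q)-\psi((1-t)/(1-q))$. The objective has derivative $-\sum_ew_eh(q,p_e)$. If all $p_e$ are $0$, or all are $1$, then $\mu$ is that common value.

   1.2 Otherwise $\sum_ew_eh(q,p_e)$ decreases strictly from $+\infty$ to $-\infty$ on $(0,1)$, and $\mu$ is its root. The sum is continuous and strictly increasing in each $p_e$, and $h(1-q,1-t)=-h(q,t)$. The claims follow, with continuity at the two corners supplied by $\min p_e\le\mu\le\max p_e$.

2. **For $d>0$ let $g_d(t)=te^d/(te^d+1-t)$, which adds $d$ to the log odds. If $0<\mu(p)<1$, then $\mu(g_dp)\le g_d\mu(p)$, and the inequality is strict if some $p_e\in\{0,1\}$.**

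   2.1 For $q,t\in(0,1)$, write $\tilde q=g_dq$ and $\tilde t=g_dt$. By (1.7),
   $$\frac{\partial}{\partial d}h(\tilde q,\tilde t)=(\tilde q-\tilde t)\left[\kappa\!\left(\frac{\tilde t}{\tilde q}\right)-\kappa\!\left(\frac{1-\tilde t}{1-\tilde q}\right)\right]\le0.$$
   For $t\in\{0,1\}$ we have $\tilde t=t$, so $h(\tilde q,\tilde t)$ decreases strictly in $d$.

   2.2 Hence $\sum_ew_eh(g_d\mu(p),g_dp_e)\le0$, strictly in the stated case. Apply step 1.2.

3. **If $c,\gamma\ge0$ and $c+\gamma\le1$, then $c+\gamma g_d(t)\le g_d(c+\gamma t)$ for $t\in[0,1]$.** This is immediate if $\gamma=0$ or $t\in\{0,1\}$. Otherwise it suffices that $t\mapsto c+\gamma t$ have derivative at most one in log odds coordinates. That follows from
   $$(c+\gamma t)(1-c-\gamma t)\ge(c+\gamma)(1-c)\,t(1-t)\ge\gamma\,t(1-t).$$

4. **$T$ extends to a continuous order preserving map $\hat T$.** For stochastic $x_j$ we can write $(P_ex_j)(a)=c+\gamma x_j(a')$. Here $c$ is the smaller entry in row $a$, and $c+\gamma$ is the larger, found in column $a'$. Define $\hat T$ by applying $\mu$ to these expressions, without requiring the two coordinates of an unlabeled node to sum to one.

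5. **Any two allowed states lie in a closed box that $\hat T$ maps into itself.**

   5.1 If $f(0)<\infty$, take the unit cube.

   5.2 If $f(0)=\infty$, choose $\nu\in(0,1]$ so that every row of every matrix has an entry at least $\nu$. Let $\omega$ be the least weight. Since $\psi(\infty)=\infty$, we can choose in turn $0<\theta_K<\theta_{K-1}<\dots<\theta_0$ with
   $$\omega\,\psi(\nu\theta_{k-1}/\theta_k)+\psi(\nu\theta_K/\theta_k)\ge\psi(2),\qquad k=1,\dots,K.$$
   Scale these numbers so that $\theta_0$ is below $\frac12$ and below every entry of the labels and of the two states. Confine the coordinates of depth $k$ to $[\theta_k,1-\theta_k]$.

   5.3 An input from depth $l$ then lies in $[\nu\theta_l,1-\nu\theta_l]$. A node of depth $k$ has an input from depth $k-1$, so the displayed inequality gives $\sum_ew_eh(\theta_k,p_e)\ge0$. Thus $\mu(p)\ge\theta_k$, and symmetrically $\mu(p)\le1-\theta_k$.

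6. **Let $x\le x'$ be the least and greatest fixed points of $\hat T$ in the box. In each coordinate, either they agree or both lie in $(0,1)$.**

   6.1 Let $Z$ be the set of coordinates, labeled ones included, at which $x=0$. Suppose that the maximum $\xi$ of $x'$ on $Z$ is positive, and take a maximizing coordinate of least depth. It is unlabeled.

   6.2 All its inputs vanish under $x$. So each has $c=0$, and either has $\gamma=0$ or reads a coordinate in $Z$. Under $x'$ these inputs are at most $\xi$, and an input from a shallower node is less than $\xi$. By step 1 the coordinate is less than $\xi$, a contradiction.

   6.3 The vectors $1-x'\le1-x$ solve a system of the same form, with $c$ replaced by $1-c-\gamma$. So $x'=1$ at a coordinate implies $x=1$ there.

7. **$x=x'$, and the rule is well behaved.**

   7.1 If $x\neq x'$, then by step 6 there is a least $d>0$ with $x'\le g_dx$. Among the coordinates at which $0<x<1$ and equality holds, take one of least depth. It is unlabeled. Let $p$ and $p'$ be its inputs under $x$ and $x'$. Steps 1 to 3 give $p'\le g_dp$ and
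   $$\mu(p')\le\mu(g_dp)\le g_d\mu(p). \tag{1.8}$$
   By the choice of coordinate, both inequalities are equalities.

   7.2 Let $e$ be an arc from a shallower node. If $p_e\in\{0,1\}$, the second inequality in (1.8) is strict by step 2.

   7.3 Suppose that $p_e\in(0,1)$. If $p'_e=p_e$, then $p'_e<g_dp_e$. Otherwise $\gamma>0$, and the values $t<t'$ read by this input lie in $(0,1)$ by step 6. Minimality of the depth gives $t'<g_dt$, so $p'_e<g_dp_e$ by step 3. Either way the first inequality in (1.8) is strict.

   7.4 Hence $x=x'$. By Lemma 1(a), every schedule started in the box converges to this point. It is stochastic, being a limit of stochastic states, and so is a solution. Any two solutions share a box by step 5, so it is the only one.

8. **If $f(0)=\infty$ and there is no 2-counterexample, then (1.7) holds.**

   8.1 Let a binary node receive the first-class predictions $\beta$ and $\eta\beta$, with weights $1-\delta$ and $\delta$. By (1.5), its log odds are
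   $$z+\delta\left[\psi(\eta)-\psi\!\left(\frac{1-\eta\beta}{1-\beta}\right)\right]+o(\delta).$$
   As $\eta\to0$, the first term in brackets tends to $-\infty$, while the second stays bounded on compact sets of $z$.

   8.2 Take $\eta_n\to0$. Choose $\delta_n$ so small that the remainder is at most $\delta_n$ in size on $[-n,n]$ and $\epsilon_n=\delta_n|\psi(\eta_n)|\to0$. Lemma 2 then applies with $c=-1$.

   8.3 Given $0<t'<1<t$, put $\beta=(1-t')/(t-t')$ and $\beta'=t\beta$, so that $1-\beta'=t'(1-\beta)$. Then (1.6) gives $\kappa(t')\le\kappa(t)$. Letting either $t$ or $t'$ tend to one yields (1.7). ■

## 1.5 Conclusions

The convergence theorem for CHM does not depend on linearity. With normalization postponed, it holds for a divergence with $f(0)<\infty$ exactly when (1.4) holds, for all numbers of classes and all update schedules. With normalization at every step and three or more classes, it holds exactly for the two orientations of KL. With two classes it holds under (1.7), which is also necessary when $f(0)=\infty$, and this settles the whole $\alpha$-family.

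We have not determined the exact condition for two classes when $f(0)<\infty$, and our smoothness assumption excludes divergences such as total variation. Which of the admissible divergences classifies best is an empirical question that we have not studied.
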